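\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\load}{\mathrm{load}}

\title{Capacity Withholding and the Core of the\\ Multicommodity Flow Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable outcome can be put into effect only if the players supply the data from which it is computed. We study this issue for the multicommodity flow coalition game without side payments. The undirected network and the demands are public, but each node may understate its capacity. Markakis and Saberi proved that the core is non-empty and asked for a mechanism under which no node gains by lying about its capacity. We show that no such mechanism always selects from the core, even if side payments are allowed.

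We then measure how much stability is lost when nodes can also lie in groups. A routing rule is {\em $\alpha$-stable} if no coalition can leave and multiply the payoff of each of its members by more than $\alpha$. For group-strategyproof rules which treat interchangeable nodes equally and may discard payoff, the best worst-case factor on $n$-node networks lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. On networks whose induced paths have at most $\ell$ nodes it is $\Theta(\ell)$, and no discarding is needed. Both upper bounds come from a deterministic polynomial-time algorithm, {\sc reciprocate}. Without equal treatment, deterministic group-strategyproof rules still require $\alpha=\Omega(\log n)$. Without discarding, we obtain the factor $O(\sqrt{n\log n})$ against lies by single nodes.
\end{abstract}

\section{Introduction}

\subsection{The Multiflow Coalition Game}

Papadimitriou \cite{Pap} proposed the following model of cooperation among autonomous systems. The players are the $n\ge2$ nodes of an undirected {\em supply graph} $G=(V,E)$. Node $v$ has a capacity $c_v\ge0$. Each pair $uv$ has a demand $d_{uv}\ge0$, and the pairs with positive demand are the {\em commodities}. A {\em flow} $f$ assigns an amount $f_P\ge0$ to each simple path $P$ joining the ends of a commodity. Write $f_{uv}$ for the total on $uv$-paths, and put
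\[
\load_v(f)=\sum_{P\ni v}f_P,\qquad \pi_v(f)=\sum_{u}f_{uv}.
\]
The flow is {\em feasible} if $\load_v(f)\le c_v$ for all $v$ and $f_{uv}\le d_{uv}$ for all $uv$. The payoff of $v$ is $\pi_v(f)$. A node earns nothing from transit traffic, and there are no side payments.

Let $\alpha\ge1$. A non-empty proper subset $S$ of $V$ is an {\em $\alpha$-breakaway set} for a payoff vector $\pi$ if some feasible flow $g$ in $G[S]$ has $\pi_v(g)>\alpha\pi_v$ for every $v\in S$. An attainable vector with no such set is in the {\em $\alpha$-core}. The case $\alpha=1$ is the {\em core}, which is always non-empty \cite{MS}.

\subsection{Private Capacities}

The core rewards nodes whose capacity is scarce, and an operator can create scarcity by announcing less capacity than it has. Markakis and Saberi \cite{MS} observed this for their solution with side payments and asked for a strategyproof alternative. We consider the quantitative form of their question: {\em how stable can a routing be if withholding capacity must never pay?}

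We take $G$ and $d$ to be public. A node may report any capacity up to its true one. It cannot report more, since it may be asked to carry what it reports. A {\em rule} maps the reports $c$ to a feasible flow $f$ and a payoff vector $\varphi(c)$ with $0\le\varphi(c)\le\pi(f)$. Allowing inequality is the usual free disposal convention for games without side payments. If equality always holds, the rule is {\em without disposal}. Rules are deterministic unless stated otherwise. A rule is

\begin{itemize}
\item {\em $\alpha$-stable} if $\varphi(c)$ is in the $\alpha$-core of $(G,c,d)$ for every $c$;
\item {\em group-strategyproof} if, whenever $c'\le c$ and $c'\ne c$, some node $v$ with $c'_v<c_v$ has $\varphi_v(c')\le\varphi_v(c)$;
\item {\em strategyproof} if this holds whenever $c'$ and $c$ differ at a single node;
\item {\em symmetric} if $\varphi_u(c)=\varphi_v(c)$ whenever exchanging $u$ with $v$, and fixing all other nodes, preserves $G$, $d$ and $c$.
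\end{itemize}

Stability says that a coalition gains little by leaving the network. Group-strategyproofness says that its members cannot all gain by staying and holding capacity back. Symmetry is equal treatment of equals.

\subsection{A Method for Routing Without Rewarding Withholding}
\label{sec:method}

On paths the first two requirements are compatible with $\alpha=1$. The algorithm {\sc incorporate} of Beeson and Shepherd \cite{BS} returns a core vector. It never removes flow, and it ignores a node's capacity until that node is full. For a fixed incorporation order, the first liar to fill up therefore gains nothing.

We keep these two features on general graphs, and add a third: a node carries traffic only while it receives traffic of its own at a proportional rate. A node which fills up then has too high a payoff to join a breakaway set. The proportion depends on the length of the paths in use, so we keep paths short by setting aside small separators.

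The algorithm maintains a flow $f$ and a set $A$ of {\em active} nodes. A commodity $uv$ is {\em open} if $f_{uv}<d_{uv}$ and $u,v$ lie in the same component of $G[A]$. Put $D=\lceil\sqrt{n\log_2 n}\,\rceil$. The parameter $R$ is either $\infty$ or $D+2$.

\begin{quote}
{\sc reciprocate}$(c,d,R)$

Set $f\leftarrow0$ and $A\leftarrow V$. While $A\ne\emptyset$, perform the first step which applies.

{\bf Freeze.} If some active nodes have $\load_v(f)=c_v$, remove them all from $A$. They are {\em frozen}.

{\bf Retire.} If some active nodes are the end of no open commodity, remove them all from $A$.

{\bf Cut.} If a component $K$ of $G[A]$ has diameter greater than $2R$, remove from $A$ the set $Z\subseteq K$ of Lemma~\ref{lem:cut}. Each $z\in Z$ becomes a {\em hub} with {\em territory} $K_z=K$.

{\bf Trade.} Take the flow $g$ of Lemma~\ref{lem:trade}. Add to $f$ the largest multiple of $g$ which keeps $f$ feasible.
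\end{quote}

All choices in Cut and Trade are made in a fixed way from $G$, $A$ and the set of open commodities. We derive three rules.

\begin{description}
\item[Rule A.] Run {\sc reciprocate}$(c,d,\infty)$ and pay $\pi(f)$.
\item[Rule B.] Run {\sc reciprocate}$(c/2,d/2,D+2)$. For each hub $z$, let $g^z$ be a maximum flow for the commodities at $z$ which is feasible for $(c,d)$ and uses only nodes of $K_z$ that were never frozen. Let $\mu_z$ be its value. Route $f+\frac1{2D}\sum_z g^z$. Pay each node $v$ the amount $\pi_v(f)$, and pay each hub $z$ a further $\mu_z/(2D)$.
\item[Rule C.] Route as in Rule B, with the flows $g^z$ chosen by Lemma~\ref{lem:single}. Pay each node for all the traffic which ends at it.
\end{description}

Let $\ell(G)$ be the largest number of nodes on an induced path of $G$.

\begin{theorem}
\label{thm:main}
For every supply graph and all public demands, the three rules run in polynomial time on rational data and have the following properties.
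\begin{enumerate}
\item[(a)] Rule A is symmetric, group-strategyproof, $\ell(G)$-stable and without disposal.
\item[(b)] Rule B, which uses disposal, is symmetric, group-strategyproof and $(4D+10)$-stable.
\item[(c)] Rule C is strategyproof, $(4D+10)$-stable and without disposal.
\end{enumerate}
\end{theorem}

We prove stability in Section~\ref{sec:stable} and the remaining properties in Section~\ref{sec:incentives}.

\subsection{Lower Bounds}

Since an exact core vector always exists, these factors may look wasteful. In Section~\ref{sec:layered} we show that incentives force them. The bounds make no assumption on running time, and they allow disposal.

\begin{theorem}
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every even $k\ge2$ there is a network $(G,d)$ with $n=2k(k+1)$ and $\ell(G)=2k+2$ on which every symmetric, group-strategyproof, $\alpha$-stable rule has $\alpha\ge k/16$. The same holds for randomized rules whose outcomes are in the $\alpha$-core and whose expected payoffs are symmetric and group-strategyproof.
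\item[(b)] There are $n$-node networks on which every deterministic, group-strategyproof, $\alpha$-stable rule, symmetric or not, has $\alpha=\Omega(\log n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Among symmetric group-strategyproof rules with disposal, the best worst-case stability factor on $n$-node networks is $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. On the class of networks with $\ell(G)\le\ell$ it is $\Theta(\ell)$, with or without disposal.
\end{corollary}

For the exact core, neither collusion nor symmetry is needed. Section~\ref{sec:exact} gives the following negative answer to the question of Markakis and Saberi, read as asking for a core outcome.

\begin{theorem}
\label{thm:exact}
There is a network $(G,d)$ on which no rule which always selects from the core is strategyproof, even in expectation. The same is true in the game with side payments.
\end{theorem}

We do not determine the best factor for rules which are not symmetric, or which need only resist single liars.

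\subsection{Related Work}

Markakis and Saberi \cite{MS} prove that the core is non-empty, using duality when side payments are allowed and Scarf's theorem when they are not. Yamada and Karasawa \cite{YK} and Beeson and Shepherd \cite{BS} compute core vectors on paths and spiders from known capacities. Truthful inter-domain routing has mostly been studied with payments, as in \cite{FPSS}. Without payments, there are group-strategyproof rules for bipartite rationing \cite{CS} and truthful approximations of proportional fairness \cite{CGG}. These do not address coalitions of resource owners who can leave.

It is classical that a trader in an exchange economy may profit by destroying or withholding part of an endowment \cite{AP,Post}. Polak \cite{Polak} shows that the gain from manipulating a competitive equilibrium can be unbounded. Young \cite{Young} shows that no core selection for general games with side payments is coalitionally monotone, and Theorem~\ref{thm:exact} is in this tradition. The closest quantitative work that we know is that of Immorlica, Mahdian and Mirrokni \cite{IMM}, who use averaging to prove polynomial lower bounds for cross-monotone cost sharing. Our lower bounds combine averaging with replication of players in the manner of Debreu and Scarf \cite{DS}.

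The algorithm also borrows several ideas. The Trade step is a fractional form of top trading cycles \cite{SS}; stationary distributions play this role in \cite{LL}. The first-liar argument is that of ascending mechanisms \cite{Moulin,MiSe}. The Cut step is ball growing \cite{Awer}, and balancing diameter against separator size under deletions, at about $\sqrt n$, appears in \cite{CHILP}.

\subsection{Notation and Basics}

For a vector $x$ and a set $X$ we write $x(X)=\sum_{v\in X}x_v$. Adapting a term from \cite{BS}, we call $v\in S$ {\em $\alpha$-content in $S$} if every feasible flow in $G[S]$ pays $v$ at most $\alpha$ times its current payoff. A set with such a member is not an $\alpha$-breakaway set. Each component of a breakaway set is again a breakaway set, so only connected sets need be considered.

We use one standard fact about single-source flows \cite{Meg}. In a capacitated digraph with one source and several sinks, the vectors of amounts which can be delivered to the sinks form a polymatroid. In particular, if such a vector does not have the maximum total, then one of its coordinates can be increased while the others stay fixed. Node capacities, bounds on deliveries and bans on transit at given nodes are all modelled by splitting nodes.

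\section{Ruling Out Breakaway Sets in General Graphs}
\label{sec:stable}

\subsection{Trading}

Put $h=\ell(G)$ if $R=\infty$, and $h=2D+5$ if $R=D+2$. At a Trade step, every active node has an open commodity, and every shortest path in $G[A]$ has at most $h$ nodes. For $R=\infty$ this is because shortest paths are induced. Otherwise it is because Cut does not apply.

\begin{lemma}
\label{lem:trade}
At a Trade step one can compute in polynomial time a non-zero flow $g$ in $G[A]$ such that:
\begin{enumerate}
\item[{\bf T1)}] $g$ routes only open commodities;
\item[{\bf T2)}] $\load_u(g)\le h\,\pi_u(g)$ for every node $u$;
\item[{\bf T3)}] $g$ is invariant under every transposition of nodes which preserves $G$, $A$ and the set of open commodities.
\end{enumerate}
The computation uses only $G$, $A$ and the set of open commodities.
\end{lemma}

\begin{proof}
For each $v\in A$ choose an open commodity at $v$ and a shortest path $P_v$ for it in $G[A]$. Let $|P_v|$ be its number of nodes. Consider the Markov chain on $A$ which moves from $v$ to a uniformly random node of $P_v$, and let $r$ be a stationary distribution. Send $r_v$ units along each $P_v$. Node $u$ receives payoff at least $r_u$, and its load is
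\[
\sum_{v:\,u\in P_v}r_v\ \le\ h\sum_{v:\,u\in P_v}\frac{r_v}{|P_v|}\ =\ h\,r_u .
\]
This flow satisfies T1 and T2. So does its image under any element of the group generated by the transpositions in T3. Let $g$ be the average of these images.

To compute $g$, record a flow by the amount of each commodity on each arc, for both orientations of the commodity. The group permutes these polynomially many coordinates. Its orbits can be found from the generators, and we average within each orbit.
\end{proof}

Freeze, Retire and Cut each remove a node. A Trade step either fills a node, which is then frozen, or closes a commodity permanently. Hence there are $O(n^2)$ steps. The bit size of $g$ is polynomial in $n$, whatever happened earlier. Each Trade step therefore multiplies a common denominator of $f$ and the data by an integer of polynomial bit size, and all numbers remain of polynomial size.

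\subsection{Cutting}

In this subsection $R=D+2$.

\begin{lemma}
\label{lem:cut}
Let $K$ be a component of $G[A]$ with diameter greater than $2R$. One can find in polynomial time a node $x\in K$ and a radius $3\le r\le R$ with the following property. The set $Z$ of nodes at distance exactly $r$ from $x$ in $G[K]$, and the set $B$ of nodes at smaller distance, satisfy
\[
|B|\le |K|/2,\qquad 1\le|Z|\le \tfrac Dn\,|B| .
\]
\end{lemma}

\begin{proof}
Take two nodes at distance greater than $2R$. Their balls of radius $R$ are disjoint, so one of them, with centre $x$, has at most $|K|/2$ nodes. There are nodes at every distance up to $R$ from $x$. Suppose that the upper bound on $|Z|$ fails for all $D$ radii $3,\dots,R$. Since $D\le n$, the ball then has more than $(1+D/n)^D\ge2^{D^2/n}\ge n$ nodes, which is impossible.
\end{proof}

\begin{lemma}
\label{lem:depth}
Every node lies in the territories of at most $D$ hubs. Consequently Rules B and C route feasible flows.
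\end{lemma}

\begin{proof}
Fix $u$ and follow the size of its component in $G[A]$, taken to be $0$ once $u$ is inactive. This size is at most $n$ and never grows. Consider a Cut step in this component $K$. If $u\notin B$, then $u$ loses all of $B$ from its component. If $u\in B$, then its new component lies within $B$, and $|K|-|B|\ge|B|$. Thus the size drops by at least $|B|$, while at most $\frac Dn|B|$ hubs are created. Summing over these steps proves the first claim.

Each node and each commodity is therefore used by at most $D$ of the flows $g^z$. So $\frac1{2D}\sum_zg^z$ is feasible for $(c/2,d/2)$, as is $f$.
\end{proof}

\subsection{Content Players}

\begin{lemma}
\label{lem:content}
Every non-empty connected set $S$ has a member which is $\alpha$-content in $S$, where $\alpha=\ell(G)$ for Rule A and $\alpha=4D+10$ for Rules B and C.
\end{lemma}

\begin{proof}
Let $s=1$ for Rule A and $s=2$ for the other rules. Then {\sc reciprocate} is run on $(c/s,d/s)$, and $\alpha=sh$.

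Suppose that $S$ contains a frozen node $v$. Summing T2 over the Trade steps gives $\pi_v(f)\ge c_v/(sh)$. No feasible flow pays $v$ more than $c_v$, so $v$ is $\alpha$-content.

Otherwise, consider the first step which removes a member $v$ of $S$. Just before this step, $S$ lies in a single component $K$ of $G[A]$. If the step is Retire, then $f_{uv}=d_{uv}/s$ for all $u\in K\setminus\{v\}$. Hence $s\,\pi_v(f)$ is at least the total demand between $v$ and the rest of $S$, and $v$ is $s$-content.

If the step is Cut, then $v$ is a hub and $S$ consists of nodes of $K_v$ that are never frozen. No feasible flow in $G[S]$ pays $v$ more than $\mu_v$, and the rule pays $v$ at least $\mu_v/(2D)$. Since $2D\le\alpha$, we are done.
\end{proof}

\section{Incentives and Proof of the Main Theorem}
\label{sec:incentives}

\subsection{Liars and Interchangeable Nodes}

\begin{lemma}[First Liar Lemma]
\label{lem:liar}
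Let $c'\le c$ and $T=\{v:c'_v<c_v\}$. Run {\sc reciprocate} on $c$ and on $c'$ with the same $d$ and $R$, obtaining $f$ and $f'$. Then either the two runs are identical, or some $v\in T$ is frozen in the run on $c'$ and has $\pi_v(f')\le\pi_v(f)$.
\end{lemma}

\begin{proof}
Capacities affect only the Freeze test and the multiple chosen in Trade. So the runs agree as long as no member of $T$ reaches its capacity in the run on $c'$. Suppose that this first happens to $v\in T$.

If it happens at the start, then $v$ is frozen with payoff $0$. Otherwise it happens at the end of a Trade step. Both runs enter this step in the same state and use the same $g$, and the run on $c$ adds at least as large a multiple. In the run on $c'$, node $v$ is now frozen and receives nothing further. In the run on $c$, its payoff cannot decrease.
\end{proof}

\begin{lemma}
\label{lem:sym}
Rules A and B are symmetric.
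\end{lemma}

\begin{proof}
Suppose that the transposition $\tau$ of $u$ and $v$ preserves $G$, $d$ and $c$. We show by induction that $\tau$ preserves $f$ and $A$, and hence the set of open commodities. This is clear for Freeze and Retire, and it follows from T3 for Trade.

Consider a Cut step with centre $x$. If $x\notin\{u,v\}$, then $\tau$ is an automorphism of $G[A]$ which fixes $x$, so it preserves $Z$. If $x=u$, say, then $u$ has an active neighbour, which is either $v$ or adjacent to $v$. Both nodes are then within distance $2$ of $x$. Since $r\ge3$, neither lies in $Z$.

Thus $\pi_u(f)=\pi_v(f)$, and the two nodes leave $A$ in the same step. If they become hubs, then they have the same territory. As $\tau$ preserves this territory and the set of frozen nodes, $\mu_u=\mu_v$.
\end{proof}

\subsection{Serving a Hub Without Disposal}

Under Rule C the flow $g^z$ also pays the partners of $z$. An arbitrary maximum flow will not do, since a partner could attract traffic by throttling the route to another partner behind it. We avoid this by serving a node in full before using it for transit, as the nested orderings of \cite{BS} do on paths.

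\begin{lemma}
\label{lem:single}
Fix a graph, a node $z$ and the demands at $z$. There is a polynomial-time choice of a maximum flow for the commodities at $z$ under which the payoff of every node is non-decreasing in its own capacity.
\end{lemma}

\begin{proof}
We maintain deliveries $x_v$ for $v\ne z$, initially $0$, and the set $X=\{v\ne z:x_v=d_{zv}\}$. Call a vector {\em $X$-routable} if it is delivered from $z$ by a feasible flow whose paths have all their internal nodes in $X$.

While some coordinate of $x$ can be increased with $x$ remaining $X$-routable, take the first such coordinate in a fixed order, increase it as far as possible, and update $X$. The set $X$ only grows, so $x$ stays $X$-routable. The $X$-routable vectors are closed downwards, so each node is chosen at most once between changes of $X$. The procedure thus needs polynomially many maximum flow computations.

Suppose that at termination some feasible flow has value greater than $\sum_vx_v$. Stop each of its paths at the first node after $z$ which is outside $X$, if there is one. The resulting flow has the same value and respects the capacities. Its internal nodes lie in $X$, and it respects the demands of the nodes in $X$. The delivery vectors subject to just these constraints form a polymatroid which contains $x$. Hence some coordinate $x_v$ can be increased within it. Necessarily $v\notin X$, so a small increase also respects $d_{zv}$. This contradicts termination, and the flow is maximum.

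The payoff of $z$ is the maximum flow value, which is monotone in $c_z$. Now let $v\ne z$ and compare capacities $c'_v<c_v$. While $v\notin X$, its capacity acts only as an upper bound on $x_v$. So the two runs agree unless the run with $c_v$ at some point has $x_v=d_{zv}$ or $x_v>c'_v$. In that case it delivers at least $\min\{d_{zv},c'_v\}$ to $v$, and the other run cannot deliver more.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Running time, feasibility, stability and symmetry were established above. It remains to consider reports $c'\le c$ with $c'\ne c$. Apply Lemma~\ref{lem:liar}, halving the data for Rules B and C.

In its second case, some liar is frozen under $c'$ with at most its truthful payoff from $f$. The flows $g^z$ avoid frozen nodes, so this liar does not gain under any of the three rules.

Otherwise the two runs have the same flow $f$, hubs, territories and frozen nodes. Under Rule A no payoff changes. Under Rule B no payoff increases, because each $\mu_z$ is non-decreasing in all capacities. Under Rule C a single liar gains nothing from any $g^z$, by Lemma~\ref{lem:single}. \qed

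\section{Layered Networks}
\label{sec:layered}

Let $k\ge1$ and let $m\ge2$ be even. The network $N(k,m)$ has layers $L_0,L_1,\dots,L_{2k+1}$ of $m$ nodes each. Two nodes are adjacent exactly when they lie in consecutive layers. We call $L_1,\dots,L_k$ the {\em left} layers, $L_{k+1},\dots,L_{2k}$ the {\em right} layers, and $L_0,L_{2k+1}$ the {\em end} layers. Each left node has demand $m$ with each node of $L_{2k+1}$. Each right node has demand $m$ with each node of $L_0$. There are no other commodities.

Nodes of one layer have the same neighbours, so an induced path containing two of them has only three nodes. Hence $\ell(G)=2k+2$.

Every node will be either {\em large}, with capacity $m$, or {\em small}, with capacity $1$. Nodes of the end layers are always large. A layer is {\em small} if all its nodes are. Throughout, $a$ indexes a left layer and $b$ a right layer. All traffic of the left nodes crosses $L_b$, and all traffic of the right nodes crosses $L_a$. So every attainable payoff vector $\pi$ satisfies
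\begin{align}
\sum_{j=1}^{k}\pi(L_j)\le m\quad&\text{and}\quad\pi(L_{2k+1})\le m
&&\text{if some right layer is small,}\label{eq:left}\\
\sum_{j=k+1}^{2k}\pi(L_j)\le m\quad&\text{and}\quad\pi(L_0)\le m
&&\text{if some left layer is small.}\label{eq:right}
\end{align}
The plan is to show that stability forces a rule to pay a bottleneck layer. Any layer can make itself a bottleneck, and there is too little traffic to pay them all.

\subsection{Bottlenecks Must Be Paid}

Call a node {\em well paid} if its payoff is at least $1/(4\alpha)$.

\begin{lemma}
\label{lem:bottleneck}
Let $\alpha<m/16$. Suppose that $L_a$ and $L_b$ are small and every other layer has at least $m/2$ large nodes. If $\pi$ is in the $\alpha$-core, then one of $L_a,L_b$ has more than $m/2$ well-paid nodes.
\end{lemma}

\begin{proof}
Suppose not. Choose $X_a\subseteq L_a$ and $X_b\subseteq L_b$, each consisting of $m/2$ nodes which are not well paid. From every other layer $L_j$ choose a large node of least payoff. Its payoff is at most $2\pi(L_j)/m$. Let $Y$ be the set of these large nodes outside the end layers. By (\ref{eq:left}) and (\ref{eq:right}), $\pi(Y)\le4$, and each of the two chosen end nodes has payoff at most $2$. Let $S$ be the set of all chosen nodes. It is a proper subset of $V$.

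Each left or right node of $S$ sends flow to the chosen end node with which it has a demand. Nodes of $X_a\cup X_b$ send $1/4$ each, and each $y\in Y$ sends $\alpha\pi_y+\varepsilon$. For small $\varepsilon>0$ the total is
\[
F\le m/4+4\alpha+|Y|\varepsilon\le m/2 .
\]
Route this traffic layer by layer within $S$, spreading the transit traffic evenly over $X_a$ and over $X_b$. Nodes in these two sets have load at most $F/(m/2)\le1$. All other loads and all commodity totals are at most $F\le m$. The flow is therefore feasible.

Every sender receives more than $\alpha$ times its payoff. Each chosen end node receives at least $m/8>2\alpha$. So $S$ is an $\alpha$-breakaway set, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\em Part (a).} Take $m=k$ and suppose that $\alpha<k/16$. Let $\varphi^a$, $\varphi^b$ and $\varphi^{ab}$ be the (expected) payoffs when the set of small nodes is $L_a$, $L_b$ and $L_a\cup L_b$ respectively. Lemma~\ref{lem:bottleneck} gives
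\[
\varphi^{ab}(L_a)+\varphi^{ab}(L_b)\ge\frac m{8\alpha}.
\]
Suppose that only $L_b$ is small, and that the nodes of $L_a$ all report being small. By symmetry they have equal payoffs before the lie, and equal payoffs after it. One of them does not gain, so none does. Thus $\varphi^{ab}(L_a)\le\varphi^b(L_a)$, and likewise $\varphi^{ab}(L_b)\le\varphi^a(L_b)$. Summing over all pairs and using (\ref{eq:left}) and (\ref{eq:right}),
\[
\frac{k^2m}{8\alpha}\ \le\ \sum_b\sum_a\varphi^b(L_a)+\sum_a\sum_b\varphi^a(L_b)\ \le\ 2km .
\]
Hence $\alpha\ge k/16$, a contradiction.

\medskip\noindent
{\em Part (b).} A rule which is not symmetric can deter a layer by leaving a few of its members unpaid. We handle this by guessing those members and making them small from the outset.

Take $k=m^22^m$, so that $m=\Theta(\log n)$, and suppose that $\alpha<m/16$. For each left or right layer $L_j$, independently choose $T_j$ uniformly among its subsets of size less than $m/2$. There are at most $2^m$ choices. Let $T=\bigcup_jT_j$. Now let $\varphi^a$, $\varphi^b$ and $\varphi^{ab}$ be the payoffs when the set of small nodes is $T\cup L_a$, $T\cup L_b$ and $T\cup L_a\cup L_b$ respectively.

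Fix $a$ and $b$, and condition on all $T_j$ with $j\ne a,b$. This determines $\varphi^{ab}$. By Lemma~\ref{lem:bottleneck}, one of the two layers, say $L_b$, has fewer than $m/2$ nodes which are not well paid in $\varphi^{ab}$. Let $U$ be the set of these nodes.

With probability at least $2^{-m}$ we have $T_b=U$. In that event, the group $L_b\setminus U$ can turn $\varphi^a$ into $\varphi^{ab}$ by reporting small capacities, and all its members are then well paid. Some member does not gain, so $\varphi^a(L_b)\ge1/(4\alpha)$. The case of $L_a$ is the same. Removing the conditioning, we obtain
\[
\mathbb E\big[\varphi^a(L_b)+\varphi^b(L_a)\big]\ \ge\ \frac{2^{-m}}{4\alpha}.
\]
Summing as in part (a) gives $k^22^{-m}/(4\alpha)\le2km$. Therefore $k\le8\alpha m2^m<m^22^m$, a contradiction. Other values of $n$ are obtained by adding isolated nodes. \qed

\section{Exact Stability versus Strategyproofness}
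\label{sec:exact}

We prove Theorem~\ref{thm:exact} with four layers of unequal sizes. The edges and commodities are as in Section~\ref{sec:layered} with $k=1$. The end layers $L_0$ and $L_3$ each have $700$ nodes of capacity $11$, and all commodities have demand $11$. Each of $L_1$ and $L_2$ has two {\em major} nodes of capacity $4$ and three {\em minor} nodes of capacity $1$. We consider this instance and those in which one major node reports $3$.

For a set $X$ of {\em inner} nodes, meaning $X\subseteq L_1\cup L_2$, put
\[
\nu(X)=\min\{c(X\cap L_1),\ c(X\cap L_2)\}.
\]
Every flow path meets both inner layers and pays exactly one inner node. Hence the total flow, and the total payoff of the inner nodes, are at most $\nu(L_1\cup L_2)$.

\begin{lemma}
\label{lem:transfer}
Let $\pi$ be in the core, and let $X$ be a set of inner nodes with $\pi_v<c_v$ for all $v\in X$. Then $\pi(X)\ge\nu(X)-1/20$.
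\end{lemma}

\begin{proof}
Suppose not. Then $\nu(X)>0$, so $X$ meets both inner layers. Choose rates $r_v\in(\pi_v,c_v]$ for $v\in X$ such that one node in each layer has rate at least $1/60$ and $r(X)\le\nu(X)$. This is possible because $2/60<1/20$.

Add to $X$ a least-paid node from each end layer. Each of these has payoff at most $11/700<1/60$. Let every $v\in X$ send $r_v$ to its end node through the members of $X$ in the other inner layer. There is room for this, since $c(X\cap L_2)-r(X\cap L_2)\ge r(X\cap L_1)$, and similarly with the layers exchanged. All members of this coalition gain, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let a major node $v$, say in $L_1$, report $3$, and let $\pi$ be any core vector of the resulting instance. Now $c(L_1)=10$ and $c(L_2)=11$.

Fix a minor node $x\in L_2$. Let $C$ be the set of inner nodes $u\ne x$ with $\pi_u=c_u$, and let $X$ consist of the inner nodes outside $C\cup\{x\}$. Then
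\[
\nu(X)\ge10-c(C),\qquad \pi(X)\le10-c(C)-\pi_x .
\]
Lemma~\ref{lem:transfer} gives $\pi_x\le1/20$. If $\pi_v<3$, apply the lemma again to the set consisting of $v$ and the three minor nodes of $L_2$, for which $\nu=3$. In either case we get $\pi_v\ge3-4/20=2.8$.

So each of the four major nodes can secure $2.8$ by lying on its own. A strategyproof rule must pay them at least $11.2$ in total, in expectation, when all reports are true. Only $11$ is available.

With side payments, the worth of a coalition is twice its maximum total flow. A core vector divides the worth of $V$ so that each coalition gets at least its worth. After $v$ reports $3$, the worth of $V$ is $20$. The inner nodes other than $x$, together with any one node from each end layer, also have worth $20$. So every minor node of $L_2$ and every end node gets $0$. The coalition of $v$, these three minor nodes and the end nodes has worth $6$, so $v$ gets at least $6$. The four major nodes can thus claim $24$ in total, while the true worth of $V$ is $22$.
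\end{proof}

\section{Conclusion}

With known capacities the multiflow game always has an exactly stable routing. With private capacities, symmetric group-strategyproof rules must lose a factor of order $\sqrt n$ in the worst case, and with disposal {\sc reciprocate} comes within $O(\sqrt{\log n})$ of this. Long induced paths are the cause: the optimal worst-case factor is linear in their length.

Several gaps remain. Without symmetry, our bounds for deterministic group-strategyproof rules with disposal are $\Omega(\log n)$ and $O(\sqrt{n\log n})$. Against single liars we rule out only exact stability, and a constant factor may be possible. We also do not know whether Theorem~\ref{thm:main}(b) holds without disposal, or when the demands are private as well.

\end{document}
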